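# A Sharp Threshold for Testing Sufficient Follow-up under Archimedean Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long level stretch at the end of a Kaplan–Meier curve is the usual evidence that follow-up was sufficient to reveal cured individuals. We ask how far such evidence can go when lifetimes and censoring times have unknown distributions and are linked by an unknown smooth Archimedean copula or shared frailty. Under the null hypothesis of insufficient follow-up, both distributions are assumed to have positive continuous densities near the end of follow-up. Under the alternative, the susceptible survival function reaches zero earlier, with index of regular variation $\beta$. These hypotheses are identifiable. Nevertheless, a test whose error probabilities tend to zero at every fixed model exists if and only if $\beta<2$. The lower bound holds for dependence arbitrarily close to independence. The matching test uses spacings of the largest uncensored lifetimes and has parameter free critical values. If the potential censoring times of those who fail are also recorded, the threshold disappears and a simple test attains the local power envelope against truncation alternatives.

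**Keywords** Sufficient follow-up; dependent censoring; cure model; Archimedean copula; frailty.

## 1 Introduction

Cure models describe populations in which some individuals are immune to the event under study. Their nonparametric analysis depends on *sufficient follow-up*: observation must continue until the susceptible individuals have had time to fail. Maller and Zhou (1996) and Maller, Resnick, Shemehsavar and Zhao (2024) give general accounts.

The standard diagnostic is the statistic $Q_n$ of Maller and Zhou (1994). It reflects the final level stretch of the Kaplan–Meier estimator (KME) about the last failure and counts the failures so covered. Maller, Resnick and Shemehsavar (2021), hereafter MRS, showed that $nQ_n$ is asymptotically geometric with parameter $1/4$ when follow-up is insufficient, censoring is independent with a linear tail, and the lifetime density is regular. In their Section 7 they simulate $Q_n$ under two Archimedean copulas and suggest correcting its percentage points for dependence. But the copula cannot be recovered from censored data with unspecified margins (Tsiatis, 1975). This raises the question of whether any test can dispense with knowledge of it.

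Later tests of follow-up, by Xie, Escobar-Bach and Van Keilegom (2023) and Yuen and Musta (2024), assume independent censoring. Work on cure models with dependent censoring specifies the copula (Li, Tiwari and Guha, 2007) or uses a parametric model (Delhelle and Van Keilegom, 2025). Tedesco (2026) identifies an unknown Archimedean copula with the help of an excluded covariate. We know of no earlier one-sample test of follow-up shown to be valid for an unspecified generator, nor of a lower bound for such tests.

In the present paper we give both, and they match. Suppose that under the null hypothesis both margins have positive continuous densities near the end of follow-up. Suppose that under the alternative the susceptible survival function behaves like $z^\beta$ at distance $z$ from its endpoint. MRS treat $\beta=1$.

For $\beta<2$, a single test is asymptotically valid and consistent for all the Archimedean and frailty models of Section 2 (Theorem 5.1). For $\beta\ge2$ there is no such test (Theorem 7.1). Indeed, if a test is consistent against the alternatives of index $\beta\geq2$ that have independent censoring, then its type I error tends to one along a subsequence under some frailty model. That model can be arbitrarily close to independence, with exponential lifetimes, uniform censoring and no immunes.

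Sections 3–6 develop the test and its local power. Section 7 gives the lower bound, and Section 8 shows what additional data overcome it. Proofs are in the Supplement at the end.

## 2 Test Statistics for Sufficient Follow-up

### 2.1 Notation and distributional setup

We observe $n$ iid copies of $T=T^*\wedge U$ and $C=\mathbf 1(T^*\le U)$. The lifetime $T^*$ has distribution $F^*=pF$, where $0<p\le1$ and $T^*=\infty$ for immunes. The censoring time $U$ has distribution $G$. Both $F$ and $G$ are proper continuous distributions on $(0,\infty)$, with tails $\overline F,\overline G$ and right extremes $\tau_F\le\infty$ and $\tau_G<\infty$.

Write $T^*=F^{*\leftarrow}(W_1)$ and $U=G^{\leftarrow}(W_2)$, with $W_1,W_2$ uniform on $(0,1)$. Let $\psi$ be continuous on $[0,\infty)$ and decrease from 1 to 0, with $\psi''$ positive and continuous on $(0,\infty)$. Put $\Phi=\psi^{-1}$ and
$$J(x,y)=\psi\big(\Phi(x)+\Phi(y)\big).$$
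Every model considered has one of two types of dependence.

* **Type I.** $(W_1,W_2)$ has distribution function $J$. This is the convention of MRS. It includes the Frank, Ali–Mikhail–Haq (AMH) and Gumbel copulas.
* **Type II.** $(1-W_1,1-W_2)$ has distribution function $J$, and $\psi(x)=Ee^{-xV}$ for a random variable $0<V<\infty$. This is the shared frailty model (Oakes, 1989), with an arbitrary frailty $V$.

Independence belongs to both types. The hypotheses are the following classes of models.

* $\mathcal N$ (insufficient follow-up): $\tau_G<\tau_F$, and $F,G$ have densities $f,g$ which are positive and continuous on some interval $[t_0,\tau_G]$, $t_0<\tau_G$.
* $\mathcal A_\beta$ (sufficient follow-up): $p<1$, $\tau_F<\tau_G$, and $\overline F(\tau_F-z)$ is regularly varying with index $\beta>0$ as $z\downarrow0$.
* $\mathcal A^0_\beta\subset\mathcal A_\beta$: in addition censoring is independent, $\overline F(\tau_F-z)\sim a_Fz^\beta$ and $\overline G(\tau_G-z)\sim a_Gz$, for some $a_F,a_G>0$.

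A truncated exponential distribution has $\beta=1$. A density which falls linearly to zero has $\beta=2$.

Let $M(n)$ be the largest observation, and let $X_1>X_2>\cdots$ be the uncensored observations. Our copulas have positive densities, so $M(n)-X_1$ tends to 0 under $\mathcal N$ and to $\tau_G-\tau_F>0$ under $\mathcal A_\beta$. Thus the law of $(T,C)$ determines which hypothesis holds.

Put $\Lambda(t)=P(T>t,\,C=1)$. Under $\mathcal N$ the uncensored observations have, near $\tau_G$, the density
$$h(t)=-\Lambda'(t)=pf(t)P(U>t\mid T^*=t).$$
Finally, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process.

### 2.2 Test statistics and procedure

The MRS test rejects insufficient follow-up for large values of
$$nQ_n=\#\{\text{uncensored observations in }[2X_1-M(n),X_1)\}.$$
Fix an integer $m\ge2$, and integers $k_n\to\infty$ with $k_n/n\to0$. We move the reflection inwards, replacing the level stretch by the interval $[X_m,X_1]$:
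$$R_n=\#\{\text{uncensored observations in }[2X_m-X_1,X_m)\}.\tag{2.1}$$
A companion statistic makes the comparison over many scales:
$$S_n=\min_{m\le j\le k_n}\ j\Big(\frac{X_1-X_m}{X_1-X_j}\Big)^2.\tag{2.2}$$
Either statistic is set to $\infty$ if there are too few uncensored observations to define it. We reject insufficient follow-up for *small* values. The statistic $R_n$ has an explicit reference distribution, and $S_n$ yields a consistent test.

## 3 Understanding the Effect of Dependence

Near the end of follow-up the copula acts through one function:
$$w(s)=\Phi(1-s)\quad\text{(Type I)},\qquad w(s)=-\psi'(\Phi(s))\quad\text{(Type II)}.$$

**Lemma 3.1.** *The function $w$ is positive, increasing, convex and continuously differentiable on $(0,1)$, with $w(0+)=0$. For each model in $\mathcal N$ there are constants $c_1,c_2,c_3>0$ such that*
$$h(u)\sim c_1w(\overline G(u)),\tag{3.1}$$
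$$P(T^*\le t,\,U>u)\sim c_2w(\overline G(u)),\tag{3.2}$$
$$P(T^*>t\mid U=u)\to c_3,\tag{3.3}$$
*as $t\to\tau_G$ and $u\uparrow\tau_G$ jointly. Further, for each $\kappa>1$ there is a $t_*<\tau_G$ such that*
$$0<\frac{h(t')}{\sqrt{\Lambda(t')}}\le\kappa\,\frac{h(t)}{\sqrt{\Lambda(t)}},\qquad t_*\le t\le t'<\tau_G.\tag{3.4}$$

The first consequence concerns $Q_n$.

**Proposition 3.1.** *Take a model in $\mathcal N$ for which $w$ is regularly varying at 0 with index $\theta$, necessarily at least 1. Then*
$$\lim_{n\to\infty}P(nQ_n\ge k)=\big(1-2^{-\theta-1}\big)^k,\qquad k=0,1,\ldots.\tag{3.5}$$

Geometric laws of this form occur under independence in the journal version of MRS, where the index comes from the tail of $G$. Here $\overline G$ is linear and the index comes from the copula.

The Frank and AMH copulas have $\theta=1$. Hence the limit found by MRS holds for both, and the shifts in their simulations are finite sample effects. A gamma frailty with mean 1 and variance $v$ has $w(s)=s^{1+v}$. The MRS rule, which rejects when $nQ_n\ge10$, then has limiting size $0.26$ for $v=1$ and $0.52$ for $v=2$, against $0.056$ under independence.

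Dependence can therefore thin out the late failures and produce a spurious level stretch. Since $w$ is convex, however, the density of failures must fade at least linearly as it enters that stretch. Inequality (3.4) expresses this by saying that $\sqrt\Lambda$ is nearly convex. The statistics $R_n$ and $S_n$ look for a sharper corner than convexity permits.

## 4 Finite Sample Distribution of $R_n$

For $\beta>0$, $\kappa\ge1$ and $r=0,1,\ldots$, define
$$D_{\beta,\kappa}(r)=(m-1)\int_0^1P\Big(\mathrm{Bin}\Big(m+r,\Big[1+\frac{1-x^{1/\beta}}{\kappa}\Big]^{-\beta}\Big)\ge m\Big)(1-x)^{m-2}\,dx,\tag{4.1}$$
and write $D_\beta=D_{\beta,1}$. These are mixed negative binomial distribution functions.

**Theorem 4.1.** *Take a model in $\mathcal N$ satisfying (3.4) for given $\kappa\ge1$ and $t_*$. Put $\varepsilon_n=P(\mathrm{Bin}(n,\Lambda(t_*))\le m+r)$. Then for every $n$,*
$$P(R_n\le r)\le D_{2,\kappa}(r)+\varepsilon_n.\tag{4.2}$$
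*If $h(t)$ is proportional to $\tau_G-t$ on $[t_*,\tau_G)$, then $|P(R_n\le r)-D_2(r)|\le\varepsilon_n$.*

The proof compares spacings under a convex transformation, an idea going back to van Zwet (1964). Ratios of extreme spacings are also familiar from tail index estimation (Pickands, 1975; Falk, 1995). The new point is that index 2 is least favourable for all our copulas, whether or not $\Lambda$ has a tail index.

## 5 Asymptotic Distributions of $R_n$ and $S_n$

Define the parameter free random variable
$$S=\inf_{j\ge m}\ j\Big(\frac{\sqrt{\Gamma_m}-\sqrt{\Gamma_1}}{\sqrt{\Gamma_j}-\sqrt{\Gamma_1}}\Big)^2.$$
It is positive almost surely, because $\Gamma_j/j\to1$.

**Theorem 5.1.**

**Case 1:** *For every model in $\mathcal N$, every integer $r\ge0$ and every $s>0$,*
$$\limsup_{n\to\infty}P(R_n\le r)\le D_2(r),\qquad\limsup_{n\to\infty}P(S_n\le s)\le P(S\le s).\tag{5.1}$$
*If $w$ is regularly varying with index 1, as under independence, then $P(R_n\le r)\to D_2(r)$.*

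**Case 2:** *For every model in $\mathcal A_\beta$, $P(R_n\le r)\to D_\beta(r)$. If $\beta<2$, then also*
$$S_n\log k_n\stackrel{P}{\longrightarrow}0.\tag{5.2}$$

**Remarks.** (i) Choose $s_\alpha>0$ with $P(S\le s_\alpha)\le\alpha$. The rule $S_n\le s_\alpha$ has asymptotic level at most $\alpha$ at each model in $\mathcal N$, and is consistent against every $\mathcal A_\beta$ with $\beta<2$. For the rule $S_n\le1/\log k_n$ both error probabilities tend to zero.

(ii) The law $D_1$ is negative binomial with parameters $m-1$ and $1/2$. For $m=20$ its mean is 19, while the mean of $D_2$ is about 45.

## 6 Power of the $S_n$ Test

We next ask how far follow-up must extend beyond $\tau_F$. Fix a model $P\in\mathcal N$ and times $\tau_n<\tau_G$ with $\tau_n\to\tau_G$. Let $P_n$ be obtained from $P$ by declaring immune every individual with $T^*>\tau_n$. This truncates $F$, leaves $G$ and the copula unchanged, and gives a model in $\mathcal A_1$ for large $n$. With $\Lambda$ calculated under $P$, the expected number of observed failures removed is
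$$\mu_n=n\Lambda(\tau_n).$$
A test $\varphi_n$ is a function of the data with values in $[0,1]$, giving the probability of rejection.

**Theorem 6.1.**

**Part (i):** *Suppose $\mu_n\to\mu\in[0,\infty)$ and $\limsup_nE_P\varphi_n\le\alpha$. Then*
$$\limsup_{n\to\infty}E_{P_n}\varphi_n\le\min(1,\alpha e^\mu).\tag{6.1}$$
*This holds even if the tests use knowledge of $P$ and all of $U_1,\ldots,U_n$.*

**Part (ii):** *Suppose $\mu_n\to\infty$, and $w$ is regularly varying at 0 or log-concave near 0. Then $S_n\to0$ in $P_n$-probability. So the rule $S_n\le s_\alpha$ has power tending to 1.*

For these copulas, $S_n$ thus attains the detection rate of the best test which knows the copula. Under a gamma frailty with variance $v$, the critical order of $\tau_G-\tau_n$ is $n^{-1/(2+v)}$.

## 7 A Lower Bound for All Tests

Fix any $p,F,G$ allowed in $\mathcal N$, either type of dependence, and $\varepsilon>0$. Let $\mathcal N_\varepsilon\subset\mathcal N$ consist of the models of that type, with exactly these margins, for which $\psi$ is a Laplace transform and the copula is within $\varepsilon$ of independence in total variation. Our main result is as follows.

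**Theorem 7.1.** *Let $\beta\ge2$, and consider tests based on $(T_i,C_i)_{i\le n}$.*

**Part (i):** *There is a model $P'\in\mathcal A_\beta^0$ such that, for every $n$ and every test $\varphi_n$,*
$$\sup_{P\in\mathcal N_\varepsilon}E_P\varphi_n\ge E_{P'}\varphi_n.$$

**Part (ii):** *For every sequence of tests $(\varphi_n)$ there is a single model $P\in\mathcal N_\varepsilon$ such that*
$$\limsup_{n\to\infty}E_P\varphi_n\ \ge\ \inf_{P'\in\mathcal A_\beta^0}\ \liminf_{n\to\infty}E_{P'}\varphi_n.\tag{7.1}$$

Together with Theorem 5.1 this gives the threshold.

**Corollary 7.1.** *Let $0\le\alpha<1$. Tests based on $(T_i,C_i)_{i\le n}$, with asymptotic level at most $\alpha$ at each model in $\mathcal N$ and power tending to 1 at each model in $\mathcal A_\beta$, exist if and only if $\beta<2$.*

The mechanism is visible with a two-point frailty of Type II. Let $V=1$ with probability $b>F^*(\tau_G)$, and let $V$ be very small otherwise. As the small value tends to zero, the second group comes to occupy the top fraction $1-b$ of both margins. The density of observed failures then tends to
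$$pf(t)\big(1-G(t)/b\big)_+.$$
This falls linearly to zero before $\tau_G$, as it would under sufficient follow-up with $\beta=2$. Stable and gamma frailties imitate each $\beta>2$. Part (ii) nests infinitely many such groups in one frailty distribution.

The passage from approximation to impossibility follows the pattern of Bahadur and Savage (1956), and the diagonal argument is in the spirit of Dembo and Peres (1994). What is specific here is the set of alternatives that frailties can imitate with the margins held fixed.

The $Q_n$ test is consistent against $\mathcal A^0_2$. So is every recalibration of it with critical values $o(n)$ for $nQ_n$, since $Q_n$ has a positive limit there. By (7.1), each of them has $\limsup_nE_P\varphi_n=1$ at some $P\in\mathcal N_\varepsilon$.

## 8 Recorded Censoring Times

Sometimes $U_i$ is known even when individual $i$ fails. An example is administrative censoring, with dependence arising because prognosis varies with the date of entry. By (3.1) and (3.2), the unused follow-up of those who failed then measures the thinning caused by the copula. Put
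$$I_n(t)=\sum_{i=1}^nC_i(U_i-t)_+,\qquad K_n=k_n\,\frac{I_n(X_1)}{I_n(X_{k_n})},$$
with $K_n=0$ if $X_{k_n}$ does not exist. This resembles a total time on test statistic, with the clock run by the individuals who fail.

**Theorem 8.1.** *For every $P\in\mathcal N$, $K_n\stackrel{D}{\longrightarrow}\Gamma_1$. Under the alternatives $P_n$ of Section 6 with $\mu_n\to\mu<\infty$, $K_n\stackrel{D}{\longrightarrow}\mu+\Gamma_1$. For every Type I or II model with $p<1$ and $\tau_F<\tau_G$, $K_n\stackrel{P}{\longrightarrow}\infty$.*

The rule $K_n>\log(1/\alpha)$ therefore has limiting size $\alpha$, is consistent for every $\beta$, and attains the bound (6.1). No further condition on $w$ is needed.

## 9 Data Example

For the larger of their two glioma samples, MRS report $nQ_n=13$. The p-value is $(3/4)^{13}=0.024$, and they conclude that follow-up is sufficient. Under (3.5) the p-value becomes $(1-2^{-\theta-1})^{13}$, which passes $0.05$ at $\theta\approx1.28$. A gamma frailty with variance $0.28$, corresponding to a Kendall's tau of about $0.12$, gives this value. The conclusion is thus sensitive to mild dependence. This calculation uses only the published count; we have not analysed the individual records.

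## 10 Discussion

With an unknown Archimedean copula, the length of the level stretch cannot by itself certify sufficient follow-up. The abruptness with which the failures cease can do so, in the sense of Corollary 7.1, exactly when $\beta<2$. The linear tail assumed by MRS lies inside this range.

Several restrictions should be kept in mind. Our asymptotic levels are pointwise, as in MRS. The assumption on $g$ matters, since an atom of $G$ at $\tau_G$ would also stop the failures abruptly. The lower bound treats $G$ as unknown: its alternatives have censoring distributions different from the null one, and these need not be smooth at $\tau_F$. Also, sufficient follow-up does not make the KME consistent when censoring is dependent.

Theorem 6.1 identifies the best detection rate from the usual data for the copulas it covers. The best local power attainable from those data by a test valid throughout $\mathcal N$ remains open.

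## Supplement: Proofs

### S.1 Preliminaries

Put $\xi_i=\Lambda(T_i)$ if $C_i=1$, and otherwise draw $\xi_i$ uniformly from $(\Lambda(0),1)$. Since $\Lambda$ is continuous, the $\xi_i$ are iid uniform. By the usual representation of their increasing order statistics, we may assume for each $n$ that
$$\Lambda(X_j)=\xi_{(j)}=\Gamma_j/\Gamma_{n+1}\quad\text{whenever }X_j\text{ exists}.\tag{S.1}$$
In particular, $X_{k_n}$ exists with probability tending to 1, and $\Lambda(X_{k_n})\to0$ in probability.

Suppose $\Lambda(\tau-z)$ is regularly varying at $z=0$ with index $\gamma>0$, and let $\chi$ be its generalised inverse. Then $\chi(\lambda x)/\chi(x)\to\lambda^{1/\gamma}$ as $x\downarrow0$, locally uniformly in $\lambda>0$. For $0<\eta<1/\gamma$, Potter's bound gives $\chi(x)/\chi(y)\le2(x/y)^\eta$ for all sufficiently small $0<x\le y$. (See Bingham, Goldie and Teugels, 1987, Theorems 1.5.2, 1.5.6 and 1.5.12.) Since $\tau-X_j=\chi(\xi_{(j)})$ almost surely, for each fixed $l$,
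$$\Big(\frac{\tau-X_j}{\chi(1/n)}\Big)_{j\le l}\stackrel{D}{\longrightarrow}\big(\Gamma_j^{1/\gamma}\big)_{j\le l}.\tag{S.2}$$

### S.2 Proof of Lemma 3.1

*Type I.* The inverse of a convex decreasing function is convex, so $w$ has the stated properties. Put $A(t)=\Phi(F^*(t))$ and $B(u)=\Phi(G(u))=w(\overline G(u))$. Then $B(u)\downarrow0$, and $A(t)\to A_0\in(0,\infty)$ because $0<F^*(\tau_G)<1$. With $A=A(t)$ and $B=B(u)$,
$$P(U>u\mid T^*=t)=1-\frac{\psi'(A+B)}{\psi'(A)},\qquad P(T^*>t\mid U=u)=1-\frac{\psi'(A+B)}{\psi'(B)},$$
and $P(T^*\le t,U>u)=\psi(A)-\psi(A+B)$. The mean value theorem gives (3.1) and (3.2), with
$$c_1=pf(\tau_G)\psi''(A_0)/|\psi'(A_0)|,\qquad c_2=|\psi'(A_0)|.$$
Also (3.3) holds with $c_3=1-\psi'(A_0)/\psi'(0+)$, where $\psi'(0+)=-\infty$ is allowed. This is positive by strict convexity.

*Type II.* By the Cauchy–Schwarz inequality,
$$\lambda(x):=\frac{\psi''(x)}{|\psi'(x)|}=\frac{E(V^2e^{-xV})}{E(Ve^{-xV})}$$
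is nonincreasing. Let $v_0\ge0$ be its limit at infinity. Since $w'=\lambda\circ\Phi$ and $\psi'(\infty)=0$, the function $w$ has the stated properties.

Now put $A=\Phi(1-F^*(t))\to A_0\in(0,\infty)$ and $B=\Phi(\overline G(u))\to\infty$. Then $|\psi'(B)|=w(\overline G(u))$, and
$$\frac{\psi'(x+B)}{\psi'(B)}=\exp\Big(-\int_B^{B+x}\lambda(y)\,dy\Big)\to e^{-v_0x}$$
uniformly for bounded $x\ge0$. In this case
$$P(U>u\mid T^*=t)=\frac{\psi'(A+B)}{\psi'(A)},\qquad P(T^*>t\mid U=u)=\frac{\psi'(A+B)}{\psi'(B)},$$
and $P(T^*\le t,U>u)=\int_0^A|\psi'(x+B)|\,dx$. So (3.1)–(3.3) hold with
$$c_1=\frac{pf(\tau_G)e^{-v_0A_0}}{|\psi'(A_0)|},\qquad c_2=\int_0^{A_0}e^{-v_0x}dx,\qquad c_3=e^{-v_0A_0}.$$

*Proof of (3.4).* Let $\Omega(s)=\int_0^sw$. Integrating (3.1), and using the continuity and positivity of $g$, gives
$$\Lambda(t)\sim c_1\Omega(\overline G(t))/g(\tau_G).\tag{S.3}$$
Thus $h(t)/\sqrt{\Lambda(t)}$ is asymptotic to a constant multiple of $(w/\sqrt\Omega)(\overline G(t))$. By convexity,
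$$w(s)^2=2\int_0^sww'\le2w'(s)\Omega(s).$$
Hence $(w^2/\Omega)'=w(2w'\Omega-w^2)/\Omega^2\ge0$. So $h/\sqrt\Lambda$ is asymptotic to a positive nonincreasing function of $t$, and (3.4) follows. ∎

### S.3 Proof of Proposition 3.1

Put $z_j=\tau_G-X_j$. By (S.3) and Karamata's theorem, (S.2) holds with $\tau=\tau_G$ and $\gamma=\theta+1$. By (3.3), $P(T>t)\sim c_3\overline G(t)$, so $\tau_G-M(n)=O_P(1/n)$. Convexity gives $w(s)=O(s)$, hence $\Lambda(\tau_G-z)=O(z^2)$ and $nz_1\to\infty$ in probability.

For $k\ge1$, the event $\{nQ_n\ge k\}$ is $\{z_{k+1}\le2z_1-(\tau_G-M(n))\}$. Its probability therefore tends to $P(\Gamma_1/\Gamma_{k+1}\ge2^{-\theta-1})$. Since $\Gamma_1/\Gamma_{k+1}$ is Beta$(1,k)$, this is (3.5). ∎

### S.4 Proof of Theorem 4.1

Put $l=m+r+1$. The variable $\Gamma_1/\Gamma_m$ is Beta$(1,m-1)$. It is independent of $\Gamma_m/\Gamma_l$, which is distributed as the $m$th smallest of $m+r$ uniforms. Conditioning on the former shows that
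$$D_{\beta,\kappa}(r)=P\big(\kappa(\Gamma_l^{1/\beta}-\Gamma_m^{1/\beta})>\Gamma_m^{1/\beta}-\Gamma_1^{1/\beta}\big).\tag{S.4}$$

Suppose $j>m$ and $X_j\ge t_*$. By (3.4), the average of $h/(2\sqrt\Lambda)=-(\sqrt\Lambda)'$ over $[X_m,X_1]$ is at most $\kappa$ times its average over $[X_j,X_m]$. With (S.1), this says
$$\frac{X_m-X_j}{X_1-X_m}\le\kappa\,\frac{\sqrt{\Gamma_j}-\sqrt{\Gamma_m}}{\sqrt{\Gamma_m}-\sqrt{\Gamma_1}}.\tag{S.5}$$

Outside an event of probability $\varepsilon_n$, $X_l$ exists and is at least $t_*$. Then $R_n\le r$ if and only if $X_m-X_l>X_1-X_m$. So (S.4) and (S.5) give (4.2). If $h(t)$ is proportional to $\tau_G-t$, then $\sqrt\Lambda$ is linear and (S.5) is an equality with $\kappa=1$. This gives the last assertion. ∎

### S.5 Proof of Theorem 5.1

*Case 1.* Given $\kappa>1$, choose $t_*$ by Lemma 3.1. In (4.2) let $n\to\infty$ and then $\kappa\downarrow1$, to get the first inequality in (5.1).

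With probability tending to 1 we have $X_{k_n}\ge t_*$. Adding 1 to the left side of (S.5), and $\kappa$ to the right side, then gives $S_n\ge S/\kappa^2$. Hence $\limsup_nP(S_n\le s)\le P(S\le\kappa^2s)$, and we let $\kappa\downarrow1$.

If $w$ has index 1, then (S.2) holds with $\tau=\tau_G$ and $\gamma=2$, and (S.4) gives the limit $D_2(r)$.

*Case 2.* Here $F^*(\tau_F)=p\in(0,1)$ and $G(\tau_F)<1$. The formulae in S.2 show that $P(U>t\mid T^*=t)$ has a positive limit as $t\uparrow\tau_F$. Therefore $\Lambda(\tau_F-z)\sim c\,\overline F(\tau_F-z)$ for some $c>0$. So (S.2) holds with $\tau=\tau_F$ and $\gamma=\beta$, and (S.4) gives the limit $D_\beta(r)$.

If $\beta<2$, choose $\eta\in(1/2,1/\beta)$. With probability tending to 1,
$$\frac{X_1-X_m}{X_1-X_{k_n}}\le\frac{\tau_F-X_m}{\tau_F-X_{k_n}}\le2\Big(\frac{\Gamma_m}{\Gamma_{k_n}}\Big)^\eta,$$
by Potter's bound. Thus $S_n=O_P(k_n^{1-2\eta})$, which proves (5.2). ∎

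### S.6 Proof of Theorem 6.1

*Part (i).* Consider the likelihood ratio of $P_n$ to $P$ for one triple $(T,C,U)$. It equals 1 if $T\le\tau_n$, and 0 if $T>\tau_n$ and $C=1$. For an observation censored at $u>\tau_n$ it equals
$$1+\ell_n(u):=\frac{P(T^*>\tau_n\mid U=u)}{P(T^*>u\mid U=u)}.$$
Here $\ell_n\ge0$, and $\sup_u\ell_n(u)\to0$ by (3.3).

The ratio has mean 1 under $P$. So the sum of the $\ell_n(U_i)$ over observations censored after $\tau_n$ has mean $\mu_n$, and its variance is at most $\mu_n\sup\ell_n\to0$. The corresponding product of the $1+\ell_n(U_i)$ therefore tends to $e^\mu$ in $P$-probability.

Let $\mathcal L_n$ be the likelihood ratio of the sample, and let $B_n$ be the event that no failure is observed after $\tau_n$. We have shown that $\mathcal L_n-e^\mu\mathbf 1_{B_n}\to0$ in probability. This difference is bounded below by $-e^\mu$, and its mean $1-e^\mu(1-\mu_n/n)^n$ tends to 0. Hence it tends to 0 in $L^1$. Consequently
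$$E_{P_n}\varphi_n=E_P(\varphi_n\mathcal L_n)\le e^\mu E_P\varphi_n+o(1).$$

*Part (ii).* We first show that $w'\Omega\le c_4w^2$ near 0, for some constant $c_4$. If $w$ is regularly varying, this follows from $sw'(s)\le w(2s)$ and $\Omega(s)\le sw(s)$. If $w$ is log-concave, it follows from $w(s)=\int_0^sw'\ge\Omega(s)w'(s)/w(s)$. Integrating $(\log w)'\le c_4(\log\Omega)'$ gives, for small $s\le s'$,
$$1\le\frac{w(s')}{w(s)}\le\Big(\frac{\Omega(s')}{\Omega(s)}\Big)^{c_4}.\tag{S.6}$$

Keep $\Lambda$ and $h$ as under $P$. Under $P_n$, (S.1) becomes
$$\Lambda(X_j)=\Lambda(\tau_n)+\Gamma_j/\Gamma_{n+1}.\tag{S.7}$$
Fix $j>m$. Since $\mu_n\to\infty$, we have $\Lambda(X_j)/\Lambda(\tau_n)\to1$ in probability. By (S.3), (S.6) and (3.1), $h(t)/h(\tau_n)\to1$ uniformly over $t\in[X_j,\tau_n]$, in probability. So for large $n$,
$$S_n\le j\Big(\frac{X_1-X_m}{X_1-X_j}\Big)^2=(1+o_P(1))\,j\Big(\frac{\Gamma_m-\Gamma_1}{\Gamma_j-\Gamma_1}\Big)^2.$$
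The quantity $j(\Gamma_m-\Gamma_1)^2/(\Gamma_j-\Gamma_1)^2$ tends to 0 almost surely as $j\to\infty$, which completes the proof. ∎

### S.7 Proof of Theorem 7.1

Write $\|\cdot\|$ for total variation distance, the largest difference between the probabilities of an event.

**Step 1: a family of frailties.** Choose positive numbers $q_0,q_1,\ldots$ with sum 1 and
$$q_0>\max\{1-\varepsilon/3,\ F^*(\tau_G),\ G(t_0)\}.$$
Let $P(Z=j)=q_j$. Put $\sigma=1$ for Type I and $\sigma=-1$ for Type II. Let $\zeta>0$ be independent of $Z$, with $\zeta=1$ if $\beta=2$. If $\beta>2$, let it have the positive stable or gamma law given by
$$Ee^{-x\zeta}=\exp\big(-x^{1/(\beta-1)}\big)\ \ \text{(Type I)},\qquad Ee^{-x\zeta}=(1+x)^{-1/(\beta-2)}\ \ \text{(Type II)}.$$
For a sequence $L=(0=L_1\le L_2\le\cdots)$ of finite numbers, put
$$V=1\ \text{ if }Z=0,\qquad V=e^{\sigma L_Z}\zeta\ \text{ if }Z\ge1.$$
Let $P_L\in\mathcal N$ be the model of the chosen type with the given margins and $\psi(x)=Ee^{-xV}$. We also write $P_L$ for the resulting law of $(T,C)$.

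Take unit exponentials $e_1,e_2$, independent of each other and of $(Z,\zeta)$. Conditioning on $V$ shows that $(\psi(e_1/V),\psi(e_2/V))$ has distribution function $J$ (Marshall and Olkin, 1988). So for either type we can take
$$W_i=\Pi(Y_i),\qquad Y_i=\sigma\log(V/e_i),$$
where $\Pi$ is the common distribution function of $Y_1$ and $Y_2$.

Given $Z=0$, the $W_i$ are independent, and each has a law within $1-q_0$ of the uniform. The copula is thus within $3(1-q_0)$ of independence, and $P_L\in\mathcal N_\varepsilon$.

**Step 2: separating the later groups.** Fix $j\ge1$ and $L_1,\ldots,L_j$. Put $b=q_0+\cdots+q_j$, and define $t_j\in(t_0,\tau_G)$ by $G(t_j)=b$. Let $\widetilde P_j$ be the model of the chosen type with margins $\min(F^*/b,1)$ and $\min(G/b,1)$, and with frailty distributed as $V$ given $Z\le j$. It belongs to $\mathcal N$, with censoring endpoint $t_j$.

Define a law $P^{(j)}$ for $(T,C)$ as follows. With probability $b$, draw from $\widetilde P_j$. Otherwise put $C=0$ and draw $T$ from $G$ conditioned on $(t_j,\tau_G]$. We claim that
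$$\|P_L-P^{(j)}\|\to0\quad\text{as }L_{j+1}\to\infty,\ \text{uniformly in }L_{j+2},L_{j+3},\ldots.\tag{S.8}$$

It is enough to argue along an arbitrary sequence of continuations with $L_{j+1}\to\infty$. Given $Z=i\ge1$, the pair $(Y_1,Y_2)$ is a fixed random vector shifted by $(L_i,L_i)$. That vector has a bounded continuous density. Its marginal densities are location mixtures of a Gumbel or reflected Gumbel density, so they are positive, continuous and vanish at $\pm\infty$. The same holds for the pair given $Z=0$.

Put $\Pi_j(y)=P(Y_1\le y,Z\le j)$, and let $d_j$ be the subprobability density of $(Y_1,Y_2)$ on $\{Z\le j\}$. Neither depends on the continuation. By the preceding paragraph, $\Pi\to\Pi_j$ and $\Pi'\to\Pi_j'>0$ locally uniformly. Hence $\Pi^{-1}\to\Pi_j^{-1}$ on $(0,b)$.

On $\{Z\le j\}$, the density of $(W_1,W_2)$ at $(x_1,x_2)$ is
$$\frac{d_j(y_1,y_2)}{\Pi'(y_1)\Pi'(y_2)},\qquad y_i=\Pi^{-1}(x_i).$$
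It converges at each point of $(0,b)^2$ to the density of $(\Pi_j(Y_1),\Pi_j(Y_2))$ on $\{Z\le j\}$. Both densities have total mass $b$, and the latter is supported on $(0,b)^2$. By Scheffé's argument the convergence holds in $L^1$.

Given $Z\le j$, the pair $(\Pi_j(Y_1)/b,\Pi_j(Y_2)/b)$ has the copula of $\widetilde P_j$. So the law of $(T,C)$ on $\{Z\le j\}$ converges in total variation to $b\widetilde P_j$.

The law of each $W_i$ on $\{Z\le j\}$ converges to Lebesgue measure on $(0,b)$. As $W_i$ is uniform, its law on $\{Z>j\}$ converges in total variation to Lebesgue measure on $(b,1)$. Since $b>F^*(\tau_G)$, it follows that $P(Z>j,\,T^*\le\tau_G)\to0$. In the limit these individuals are therefore censored at $U$, whose law on $\{Z>j\}$ converges to the restriction of $G$ to $(t_j,\tau_G]$. This proves (S.8).

**Step 3: the limit is an alternative with index $\beta$.** Let $\widetilde\psi$ and $\widetilde w$ belong to $\widetilde P_j$. Then
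$$b\,\widetilde\psi(x)=q_0e^{-x}+\sum_{i=1}^jq_iE\exp(-xe^{\sigma L_i}\zeta).$$
Below, $c$ denotes positive constants which may differ between occurrences.

* For Type I, $1-\widetilde\psi(x)\sim cx^{1/(\beta-1)}$ as $x\downarrow0$.
* For Type II with $\beta>2$, put $a=1/(\beta-2)$. Then $\widetilde\psi(x)\sim cx^{-a}$ and $|\widetilde\psi'(x)|\sim cx^{-a-1}$ as $x\to\infty$.
* For Type II with $\beta=2$, $\widetilde\psi$ is a finite sum of exponentials, so $|\widetilde\psi'|/\widetilde\psi$ has a positive limit at infinity.

In each case $\widetilde w(s)\sim cs^{\beta-1}$. Applying (S.3) to $\widetilde P_j$ gives
$$P^{(j)}(T>t_j-z,\ C=1)\sim cz^\beta,\qquad z\downarrow0.\tag{S.9}$$

We now use the construction of Tsiatis (1975). Let $H_i(t)=P^{(j)}(T\le t,C=i)$ for $i=0,1$, and $\overline H=1-H_0-H_1$. These functions are continuous. Also $\overline H>0$ on $[0,\tau_G)$, and $\overline H=\overline G$ on $[t_j,\tau_G]$. For $t<\tau_G$ define
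$$1-F_j^*(t)=\exp\Big(-\int_0^t\frac{dH_1}{\overline H}\Big),\qquad\overline G_j(t)=\exp\Big(-\int_0^t\frac{dH_0}{\overline H}\Big).$$
Their product is $\overline H$. Hence $\overline G_j\,dF_j^*=dH_1$ and $(1-F_j^*)\,dG_j=dH_0$, so independent censoring with these margins produces the law $P^{(j)}$.

From $t_j$ onwards, $F_j^*$ has a constant value $p_j\in(0,1)$, and we extend it by this value beyond $\tau_G$. By (S.9), $p_j-F_j^*(t_j-z)\sim cz^\beta$. On $[t_j,\tau_G)$ we have $\overline G_j=\overline G/(1-p_j)$, which vanishes linearly at $\tau_G$. Thus $P^{(j)}$ is the observed law of a model in $\mathcal A_\beta^0$.

**Step 4: conclusion.** For any test,
$$|E_{P_L}\varphi_n-E_{P^{(j)}}\varphi_n|\le n\|P_L-P^{(j)}\|.$$
So (S.8) proves Part (i), with $P'=P^{(1)}$.

For Part (ii), let $\pi$ be the right side of (7.1). Start with $L_1=0$ and $n_0=0$. Suppose $L_1,\ldots,L_j$ and $n_{j-1}$ have been chosen, which fixes $P^{(j)}$. By Step 3 there is an $n_j>n_{j-1}$ with $E_{P^{(j)}}\varphi_{n_j}\ge\pi-1/j$. By (S.8), choose $L_{j+1}\ge L_j$ so that $\|P_L-P^{(j)}\|\le1/(jn_j)$ for every continuation. The resulting sequence $L$ satisfies $E_{P_L}\varphi_{n_j}\ge\pi-2/j$ for all $j$. ∎

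### S.8 Proof of Theorem 8.1

We treat $P$ as the case $\tau_n=\tau_G$, $\mu_n=0$ of $P_n$, and keep $\Lambda$ and $h$ as under $P$. Let $a_n$ be either 1 or $k_n$. For $x>0$ and large $n$, define $t_n(x)$ by $n\Lambda(t_n(x))=a_nx$. Then $t_n(x)\to\tau_G$. We have
$$P(T^*\le u\wedge\tau_n,\,U>u)\le P_n(C=1,\,U>u)\le P(T^*\le\tau_G,\,U>u).$$
By (3.1) and (3.2), both bounds equal $(c+o(1))h(u)$ uniformly in $u\in[t_n(x),\tau_G)$, where $c=c_2/c_1$. Therefore
$$E_{P_n}I_n(t_n(x))=n\int_{t_n(x)}^{\tau_G}P_n(C=1,\,U>u)\,du\sim ca_nx.$$
Each summand of $I_n(t_n(x))$ lies in $[0,\tau_G-t_n(x)]$, so the variance is $o(a_n)$. Hence $I_n(t_n(x))/a_n\to cx$ in probability. By monotonicity in $x$, the convergence is uniform on compact subsets of $(0,\infty)$.

By (S.7), $n\Lambda(X_1)\stackrel{D}{\longrightarrow}\mu+\Gamma_1$ and $n\Lambda(X_{k_n})/k_n\stackrel{P}{\longrightarrow}1$. Taking $a_n=1$ gives $I_n(X_1)\stackrel{D}{\longrightarrow}c(\mu+\Gamma_1)$. Taking $a_n=k_n$ gives $I_n(X_{k_n})/k_n\stackrel{P}{\longrightarrow}c$. The first two assertions follow.

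Finally, suppose $p<1$ and $\tau_F<\tau_G$. Then
$$I_n(X_1)/n\ge I_n(\tau_F)/n\to E\big[C(U-\tau_F)_+\big],$$
and the limit is positive because the copula has a positive density. Since $I_n(X_{k_n})\le n\tau_G$ and $k_n\to\infty$, we get $K_n\stackrel{P}{\longrightarrow}\infty$. ∎
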